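# Cross-Layer Attacks on Cyber-Physical Systems: A Short Proof of the LQG Equilibrium Theorem with Shared Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Xiong, and Zhu model simultaneous physical and jamming attacks as a finite-horizon zero-sum linear-quadratic-Gaussian (LQG) game in which the players share their measurements and see all past actions. Under a stagewise concavity condition on the attacker's control weight, their main theorem gives the subgame perfect controls and the cost-to-go for every fixed pair of observation and jamming sequences. We give a short, self-contained proof under the same condition, including uniqueness. It rests on two computations. One completed square gives both the positivity of the Riccati matrices and the equilibrium. One vanishing covariance gives both the Kalman filter and its validity under arbitrary deviations.

The resulting cost identity also holds when observation and jamming are decided online. Under the same condition, it therefore proves the threshold theorem for the game in which the defender announces its observation decision first.

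## I. Introduction

A cyber-physical system can be attacked through its plant and through its communication network, and the two attacks interact. A lost measurement degrades the operator's control, but it may also deprive an intruder of information needed to steer the plant. To weigh these effects, one needs the exact price of estimation error when both sides act strategically.

Huang, Xiong, and Zhu [1] computed this price for a zero-sum LQG game with shared, controlled observations. Suppose that the attacker's control is expensive enough to make its problem strictly concave at each stage. Their main result, [1, Theorem 1], says that the equilibrium controls are then linear in the Kalman estimate and that the equilibrium cost is affine in the error covariances. Their analysis of observation and jamming builds on this formula.

Results of this kind have been proved in two ways. The first is dynamic programming, used in [1] and, for a general-sum game with a noiseless link, in [2]. The proof in [1] derives two coupled best responses, solves them, substitutes the solution back, and rearranges the value function. It quotes the covariance recursion. Its invertibility argument uses a Schur complement and tacitly needs the positivity of the defender's block.

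The second way, and the shortest known to us, is completion of squares [3, Ch. 8]. Afshari and Mahajan [4] use it to replace a dynamic program in networked control. Huang and Zhu [5] combine it with variational calculus in a continuous-time game with controlled observations; see also [6] for continuous-time games with partial observation. To reach the present theorem, the classical argument needs three supplements:

1. A proof that the strategies cannot affect the error covariance. This usually compares the information with that of an uncontrolled copy of the system, and [7] explains why the point cannot be skipped.
2. Kalman's filtering theorem [8] for that copy.
3. An analysis of the indefinite Riccati recursion, usually by block elimination or matrix inversion identities; see [9].

Our contribution is a proof that dispenses with these three supplements. The first two are replaced by one covariance computation on the controlled system itself. The third is replaced by two test vectors, one of which is inserted into the square that is needed anyway. No best-response equation is solved, no Schur complement is formed, and no auxiliary system is introduced. Beyond elementary facts about conditioning and Gaussian vectors, nothing is quoted.

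The individual devices are classical, and we claim only the shorter assembly. The telescoping square is that of [3]. Decorrelating the error from the innovation is the standard way to condition a Gaussian vector [10]. The sign change used for invertibility comes from the theory of quasi-definite matrices [11], [12]. Letting the maximizer stay idle is the usual reason why the value of such a game is nonnegative.

Section II states the model. Section III proves the main theorem and then the threshold theorem. Section IV works through a scalar example, and Section V concludes.

## II. Problem Formulation

We use the model of [1]. For $0\le n\le N-1$, the state obeys

$$x_{n+1}=Ax_n+Bu_n+Cw_n,\qquad B=\begin{bmatrix}B^d&B^a\end{bmatrix},\quad u_n=\begin{bmatrix}u^d_n\\ u^a_n\end{bmatrix},\tag{1}$$

where the superscripts $d$ and $a$ refer to the defender and the attacker. The defender decides whether to observe, $i^d_n\in\{0,1\}$, and the attacker decides whether to jam, $i^a_n\in\{0,1\}$. Both then receive

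$$y_n=h_n\,(Dx_n+Ev_n),\qquad h_n=i^d_n(1-i^a_n).\tag{2}$$

The vectors $x_0\sim\mathcal N(\bar x_0,\Sigma_0)$, $w_n\sim\mathcal N(0,\Sigma_s)$, and $v_n\sim\mathcal N(0,\Sigma_o)$ are mutually independent. A prime denotes transposition. We write $|z|^2_W=z'Wz$ for any symmetric $W$, definite or not.

***Information:*** Before and after the observation at stage $n$, both players know, respectively,

$$\mathcal F_n=\{i^d_j,i^a_j,y_j,u_j: j<n\},\qquad \bar{\mathcal F}_n=\{\mathcal F_n,i^d_n,i^a_n,y_n\}.\tag{3}$$

We put $\bar{\mathcal F}_N=\mathcal F_N$.

***Objectives:*** The defender minimizes, and the attacker maximizes, the expectation of $\sum_{n=0}^{N-1}c_n+|x_N|^2_{Q_N}$, where

$$c_n=|x_n|^2_{Q_n}+|u_n|^2_{R_n}+o_n,\qquad R_n=\begin{bmatrix}R^d_n&0\\0&-R^a_n\end{bmatrix},\qquad o_n=i^d_nO^d_n-i^a_nO^a_n.\tag{4}$$

We assume $Q_n\ge0$ for $0\le n\le N$. For $0\le n<N$, we assume $R^d_n,R^a_n>0$ and $O^d_n,O^a_n\ge0$.

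***Strategies:*** The decisions $i^d_n,i^a_n$ are Borel functions of $\mathcal F_n$. The controls $u^d_n,u^a_n$ are Borel functions of $\bar{\mathcal F}_n$, and may be nonlinear and depend on the whole history. As usual, we consider deviations that produce square-integrable controls. Remark 2 shows that both theorems remain true without this convention.

## III. Theoretical Results

A subgame starts from a history, with the recorded actions treated as constants and the state drawn from its conditional law. The proof below gives a formula for this law, and we use that version at every history.

**Definition 1.** A strategy pair is a *subgame perfect Nash equilibrium* (SPNE) if in no subgame can a player improve its expected cost-to-go by deviating alone.

### A. Control Strategies

Fix the observation and jamming sequences. The cost-to-go after the observation at stage $k$ is

$$V_k=\mathbb E\Big[\sum_{n=k}^{N-1}c_n+|x_N|^2_{Q_N}\Bigm|\bar{\mathcal F}_k\Big].\tag{5}$$

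Starting from $L_N=Q_N$, define backward in time

$$\begin{aligned}M_n&=R_n+B'L_{n+1}B,& K_n&=M_n^{-1}B'L_{n+1}A,\\ \varphi_n&=K_n'M_nK_n,& L_n&=Q_n+A'L_{n+1}A-\varphi_n.\end{aligned}\tag{6}$$

Since $\varphi_n=A'L_{n+1}BM_n^{-1}B'L_{n+1}A$, the matrices $M_n$, $\varphi_n$, and $L_n$ are those of [1].

**Theorem 1** ([1, Theorem 1]). *Suppose that, successively for $n=N-1,\dots,0$,*

$$R^a_n>{B^a}'L_{n+1}B^a.\tag{7}$$

*Then every $M_n$ is invertible, so (6) is well defined. For any fixed observation and jamming sequences, the unique SPNE control strategies are*

$$u_n=-K_n\hat x_n,\tag{8}$$

*and their cost-to-go from any stage $k=0,\dots,N$ is*

$$V_k^*=\mathbb E\big[|x_k|^2_{L_k}\bigm|\bar{\mathcal F}_k\big]+\sum_{n=k}^{N-1}\big(\operatorname{Tr}\Sigma_sC'L_{n+1}C+\operatorname{Tr}P_n\varphi_n+o_n\big).\tag{9}$$

*The estimate $\hat x_n=\mathbb E[x_n\mid\bar{\mathcal F}_n]$ and its error covariance $P_n$ are generated from $m_0=\bar x_0$ and $Z_0=\Sigma_0$ by*

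$$\begin{aligned}\hat x_n&=m_n+h_nG_n(y_n-Dm_n),& G_n&=Z_nD'(DZ_nD'+E\Sigma_oE')^{-1},\\ m_{n+1}&=A\hat x_n+Bu_n,& Z_{n+1}&=AP_nA'+C\Sigma_sC',\end{aligned}\tag{10}$$

$$P_n=\begin{cases}Z_n,&h_n=0,\\ (\mathrm{Id}-G_nD)Z_n(\mathrm{Id}-G_nD)'+G_nE\Sigma_oE'G_n',&h_n=1.\end{cases}\tag{11}$$

*Proof.* **Step 1: the square.** If $M_n$ is invertible, expanding both sides and using $M_nK_n=B'L_{n+1}A$ gives, for all $x$ and $u$,

$$|x|^2_{Q_n}+|u|^2_{R_n}+|Ax+Bu|^2_{L_{n+1}}=|x|^2_{L_n}+|u+K_nx|^2_{M_n}.\tag{12}$$

Suppose $L_{n+1}\ge0$, as holds for $n=N-1$. Together with (7), this shows that the diagonal blocks of $M_n$ satisfy

$$M_n^{dd}>0,\qquad M_n^{aa}<0.\tag{13}$$

For $u\ne0$, the off-diagonal blocks cancel in

$$\begin{bmatrix}u^d\\-u^a\end{bmatrix}'M_nu=|u^d|^2_{M_n^{dd}}-|u^a|^2_{M_n^{aa}}>0,$$

so $M_n$ is invertible. Now take $u^d=-(K_nx)^d$ and $u^a=0$ in (12). The left side is nonnegative, and the last term is $|(K_nx)^a|^2_{M_n^{aa}}\le0$. Hence $L_n\ge0$, and by induction (12) and (13) hold at every stage.

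**Step 2: the covariance.** Take any strategies, define $\hat x_n$ and $P_n$ by (10) and (11), and put $e_n=x_n-\hat x_n$. We show that $e_n\sim\mathcal N(0,P_n)$ given $\bar{\mathcal F}_n$.

Suppose $x_n\sim\mathcal N(m_n,Z_n)$ given $\mathcal F_n$, as holds for $n=0$. If $h_n=0$, nothing is learned and the claim follows. If $h_n=1$, the only new information is $\eta_n=y_n-Dm_n$. Given $\mathcal F_n$, the vectors

$$\eta_n=D(x_n-m_n)+Ev_n,\qquad e_n=(\mathrm{Id}-G_nD)(x_n-m_n)-G_nEv_n$$

are centered and jointly Gaussian, with $\operatorname{Cov}(e_n)=P_n$ and

$$\operatorname{Cov}(e_n,\eta_n)=Z_nD'-G_n(DZ_nD'+E\Sigma_oE')=0.$$

They are therefore conditionally independent, and learning $\eta_n$ leaves the law of $e_n$ unchanged. This proves the claim at stage $n$. Since $u_n$ is a function of $\bar{\mathcal F}_n$, revealing it adds no information. Thus (1) gives $x_{n+1}\sim\mathcal N(m_{n+1},Z_{n+1})$ given $\mathcal F_{n+1}$, and the induction continues. The same induction applies inside every subgame.

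**Step 3: the cost.** Let $\delta_n=u_n+K_n\hat x_n$ be the departure from (8). By Step 2, given $\bar{\mathcal F}_n$, the vector $u_n+K_nx_n$ has mean $\delta_n$ and covariance $K_nP_nK_n'$. Also, $w_n$ is centered and independent of $(x_n,\bar{\mathcal F}_n)$. Hence (12) gives

$$\mathbb E\big[c_n+|x_{n+1}|^2_{L_{n+1}}-|x_n|^2_{L_n}\bigm|\bar{\mathcal F}_n\big]=\operatorname{Tr}\Sigma_sC'L_{n+1}C+\operatorname{Tr}P_n\varphi_n+o_n+|\delta_n|^2_{M_n}.\tag{14}$$

For fixed sequences, $P_n$ and $o_n$ are constants. Conditioning on $\bar{\mathcal F}_k$ and summing over $n\ge k$ yields, with $V_k^*$ defined by (9),

$$V_k=V_k^*+\mathbb E\Big[\sum_{n=k}^{N-1}|\delta_n|^2_{M_n}\Bigm|\bar{\mathcal F}_k\Big].\tag{15}$$

Under (8) the sum vanishes. If only the defender deviates, every $\delta^a_n$ is zero, and the sum is nonnegative by (13). If only the attacker deviates, it is nonpositive. So (8) is an SPNE with value (9).

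For uniqueness, suppose there is another SPNE. Take the last stage $n$ at which it prescribes $\delta_n\ne0$ at some history. In the subgame at that history, its cost as a function of the stage-$n$ controls is $V_n^*+|\delta_n|^2_{M_n}$, by (15). At an equilibrium both partial gradients vanish, so $M_n\delta_n=0$. This forces $\delta_n=0$, a contradiction. ∎

**Remark 1.** The proof works for any rule $h_n=h(i^d_n,i^a_n)\in\{0,1\}$. It uses the filter gain only through $G_nS_n=Z_nD'$, where $S_n=DZ_nD'+E\Sigma_oE'$. If $S_n$ is singular, as can happen with perfect observations, read its inverse as the Moore–Penrose inverse. The relation still holds because $\ker S_n\subseteq\ker Z_nD'$.

**Remark 2.** A unilateral deviation whose controls are not square integrable is infinitely bad for the deviator. To see this, fix a subgame starting at stage $k$. Let the Gaussian vector $\xi$ collect $x_k$ and the remaining noises, and let $\delta=(\delta_k,\dots,\delta_{N-1})$. By (12), the realized cost-to-go is

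$$\Gamma=|x_k|^2_{L_k}+\sum_{n=k}^{N-1}\Big(o_n+|\delta_n+K_ne_n|^2_{M_n}+2(Ax_n+Bu_n)'L_{n+1}Cw_n+|Cw_n|^2_{L_{n+1}}\Big).$$

For each of the finitely many observation and jamming sequences, $x_n$ and $u_n$ are affine in $(\xi,\delta)$. The error $e_n$ is affine in $\xi$ alone, because $x_{n+1}-m_{n+1}=Ae_n+Cw_n$. Hence, for some constant $\kappa$,

$$\Big|\Gamma-\sum_n|\delta_n|^2_{M_n}\Big|\le\kappa\,(1+\|\xi\|)(1+\|\xi\|+\|\delta\|).$$

If only the defender deviates, (13) and Young's inequality give $\Gamma\ge\varepsilon\|\delta\|^2-\kappa_1(1+\|\xi\|^2)$ for some constants $\varepsilon,\kappa_1>0$. If the controls are not square integrable, neither is $\delta$, and so $\mathbb E\Gamma=+\infty$. The same argument gives $\mathbb E\Gamma=-\infty$ when only the attacker deviates.

**Remark 3.** Suppose that (7) is replaced by the weaker assumption that every $M_n$ is invertible. Identity (15) and the uniqueness argument are unchanged, so any SPNE is still given by (8) and (9). However, if some $M_n^{aa}$ has a positive eigenvalue, the attacker gains by deviating at stage $n$ alone, and no SPNE exists. Thus a concavity condition is needed for the equilibrium claim as well as for invertibility.

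### B. The Observation and the Jamming Strategies

Now let the players decide online whether to observe and to jam, with $i^d_n$ announced before $i^a_n$ is chosen. Under any strategy pair, both decisions are still functions of $\mathcal F_n$. Step 2, identity (14), and Remark 2 therefore apply as written. Put

$$Z(P)=APA'+C\Sigma_sC',\qquad H(P)=Z(P)D'\big(DZ(P)D'+E\Sigma_oE'\big)^{-1}DZ(P),$$

with the convention $Z(P_{-1})=\Sigma_0$. Expanding (11) with $G_nS_n=Z_nD'$ gives $P_n=Z(P_{n-1})-h_nH(P_{n-1})$. Starting from $J_N=0$, define

$$\begin{aligned}\mathcal T_n(P)&=\operatorname{Tr}H(P)\varphi_n+J_{n+1}(Z(P))-J_{n+1}(Z(P)-H(P)),\\ \gamma_n(P)&=\min\big\{0,\;O^d_n-\min\{O^a_n,\mathcal T_n(P)\}\big\},\\ J_n(P)&=\operatorname{Tr}Z(P)\varphi_n+J_{n+1}(Z(P))+\gamma_n(P).\end{aligned}\tag{16}$$

Below, $\mathcal T_n$ and $\gamma_n$ are evaluated at $P_{n-1}$.

**Theorem 2** ([1, Theorem 2]). *Assume (7), and let the defender announce first at each stage. Then the controls (8) and the rules*

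$$i^d_n=1\iff O^d_n<\min\{O^a_n,\mathcal T_n\},\qquad i^a_n=1\iff i^d_n=1\text{ and }O^a_n<\mathcal T_n\tag{17}$$

*form an SPNE. The resulting decisions $(i^d_n,i^a_n)$ depend on the past only through $P_{n-1}$. They equal $(1,1)$ if $O^d_n<O^a_n<\mathcal T_n$, equal $(1,0)$ if $O^d_n<\mathcal T_n\le O^a_n$, and equal $(0,0)$ otherwise. Under these rules, $\sum_{n=k}^{N-1}(\operatorname{Tr}P_n\varphi_n+o_n)=J_k(P_{k-1})$.*

*Proof.* Put $\rho_n=o_n-h_n\mathcal T_n-\gamma_n$. By (16),

$$\operatorname{Tr}P_n\varphi_n+o_n=J_n(P_{n-1})-J_{n+1}(P_n)+\rho_n.\tag{18}$$

Insert this into (14) and sum. In a subgame starting at any point of stage $k$, the expected cost-to-go is

$$\mathbb E|x_k|^2_{L_k}+\sum_{n=k}^{N-1}\operatorname{Tr}\Sigma_sC'L_{n+1}C+J_k(P_{k-1})+\mathbb E\sum_{n=k}^{N-1}\big(\rho_n+|\delta_n|^2_{M_n}\big),$$

and only the last term depends on the strategies.

Given $i^d_n$, the attacker's rule in (17) maximizes $o_n-h_n\mathcal T_n$, and the maximum is $i^d_n\big(O^d_n-\min\{O^a_n,\mathcal T_n\}\big)$. The defender's rule minimizes this maximum, and the minimum is $\gamma_n$. Together with (13), this shows that $\rho_n$ and $|\delta_n|^2_{M_n}$ are nonnegative when the attacker conforms and nonpositive when the defender conforms. Both vanish when both players conform.

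If the subgame starts partway through stage $k$, then $\rho_k$ is either already fixed or depends only on the attacker's pending decision, which (17) chooses optimally. Hence no unilateral deviation is profitable. The three cases are read from (17), and the last assertion follows by summing (18) with $\rho_n=0$. ∎

## IV. Numerical Study

The following scalar example can be checked by hand. Take $N=1$, $\bar x_0=0$, and $R^a_0=2$. Set $A$, $B^d$, $B^a$, $C$, $D$, $E$, $Q_0$, $Q_1$, and all variances equal to $1$. A delivered observation lowers $P_0$ from $1$ to $1/2$.

| $R^d_0$ | $K_0'$ | $\varphi_0$ | $\mathcal T_0$ | $V_0-V_0^*$ |
|---|---|---|---|---|
| $1$ | $(2/3,\,-1/3)$ | $1/3$ | $1/6$ | $2(\delta_0^d)^2+2\delta_0^d\delta_0^a-(\delta_0^a)^2$ |
| $4$ | $(1/3,\,-2/3)$ | $-1/3$ | $-1/6$ | $5(\delta_0^d)^2+2\delta_0^d\delta_0^a-(\delta_0^a)^2$ |

In both rows, the cross term disappears under a unilateral deviation. This is why the proof never needs to block-diagonalize $M_n$. In the first row, the defender observes exactly when $O^d_0<\min\{O^a_0,1/6\}$. In the second, information favors the attacker, and the defender declines even a free observation.

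For $R^d_0=1$ and $R^a_0=3/4$, condition (7) fails. Here $\det M_0=-1/2$ and $M_0^{aa}=1/4$. The Riccati recursion is defined, but by Remark 3 there is no equilibrium.

## V. Conclusions

Under the concavity condition (7), the main theorem of [1] follows from one completed square and one covariance computation. They express the cost as its equilibrium value plus a quadratic form in the players' departures from the linear law, and the signs of two diagonal blocks then settle the game. The same stagewise identity gives the observation and jamming thresholds when the defender announces first.

The argument relies on shared measurements and public controls. With private information the players need not have a common estimate, and Step 2 no longer applies.

## References

[1] Y. Huang, Z. Xiong, and Q. Zhu, "Cross-layer coordinated attacks on cyber-physical systems: A LQG game framework with controlled observations," in *Proc. European Control Conference*, 2021; arXiv:2012.02384.

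[2] D. Maity, A. Anastasopoulos, and J. S. Baras, "Linear quadratic games with costly measurements," arXiv:1709.06910, 2017.

[3] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[4] M. Afshari and A. Mahajan, "Optimal local and remote controllers with unreliable uplink channels: An elementary proof," arXiv:1911.01473, 2019.

[5] Y. Huang and Q. Zhu, "A pursuit-evasion differential game with strategic information acquisition," arXiv:2102.05469, 2021.

[6] Z. Yu and W. Yue, "Linear-quadratic zero-sum stochastic differential game with partial observation," arXiv:2510.24493, 2025.

[7] T. T. Georgiou and A. Lindquist, "The separation principle in stochastic control, redux," arXiv:1103.3005, 2011.

[8] R. E. Kalman, "A new approach to linear filtering and prediction problems," *J. Basic Engineering*, vol. 82, 1960.

[9] T. Başar and P. Bernhard, *H∞-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

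[10] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[11] R. J. Vanderbei, "Symmetric quasidefinite matrices," *SIAM J. Optimization*, vol. 5, 1995.

[12] P. E. Gill, M. A. Saunders, and J. R. Shinnerl, "On the stability of Cholesky factorization for symmetric quasidefinite systems," *SIAM J. Matrix Analysis and Applications*, vol. 17, 1996.
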